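\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\Ga{\Gamma}
\def\la{\lambda}
\def\vare{\varepsilon}

\begin{document}

\title[Moments of Linear Fractional Stochastic Systems]{Growth of Moments and Moment Stability of Linear Systems Driven by Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long-time growth of the moments of the fundamental matrix $\Ga_t$ of the pathwise equation $dX=A_0X\,dt+\sum_jA_jX\,dB^j$, where $B$ is a fractional Brownian motion. The matrices need not commute or generate a nilpotent Lie algebra. For $H>1/2$ and $p>0$ we prove that $t^{-2H}\log\EE\|\Ga_t\|^p\to p^2\rho^2/2$, where $\rho$ is the largest real part of an eigenvalue of $\sum_je_jA_j$ over unit vectors $e$. Bounded feedback gains do not change this limit. If $H>1/2$ and the noise matrices are skew-symmetric, some positive moment decays exponentially if and only if, for some $T$, the mean of $\log\|\Ga_T\|$ is negative uniformly over all constant drifts added to $B$. Almost sure stability is not sufficient. For irreducible systems with $H>1/2$ we obtain a variational formula for the moments of order $\theta t^{1-2H}$. For $1/4<H<1/2$ we prove that the moment Lyapunov exponent exists for every $p>0$ and that its slope at zero is the almost sure exponent.
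\end{abstract}

\maketitle

\section{Introduction and problem formulation}

Throughout the paper $B=(B^1,\dots,B^m)$ is a fractional Brownian motion (fBm) with independent components on a probability space $(\Omega,\cF,\PP)$. Its Hurst parameter is $H\in(1/4,1)$, $H\ne1/2$. Given real $n\times n$ matrices $A_0,\dots,A_m$, we consider the system
\begin{equation}\label{sys}
dX_t=A_0X_t\,dt+\sum_{j=1}^mA_jX_t\,dB^j_t .
\end{equation}
It is a Young equation if $H>1/2$, and a rough differential equation driven by the geometric lift of \cite{CQ} if $H<1/2$. Let $\Ga_{s,t}$ be its fundamental matrix, let $\Ga_t=\Ga_{0,t}$, and let $\|\cdot\|$ be the operator norm. The problem is to find the behaviour as $t\to\infty$ of
\[
L(p,t)=\log\EE\|\Ga_t\|^p,\qquad p>0 .
\]
We call \eqref{sys} \emph{moment stable} if $\limsup_{t\to\infty}L(p,t)/t<0$ for some $p>0$.

For $v\in\RR^m$ put $A(v)=\sum_{j=1}^mv_jA_j$. Write $\mathfrak a(M)$ for the largest real part of an eigenvalue of $M$, and set
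\[
\rho=\max_{|e|=1}\mathfrak a(A(e))\ge0 .
\]
The matrices $A_1,\dots,A_m$ are always constant. Each result will say which of the following assumptions it uses.
\begin{enumerate}
\item[{\bf (H1)}] The matrix $A_0$ is constant and deterministic.
\item[{\bf (H2)}] The matrices $A_1,\dots,A_m$ are skew-symmetric.
\item[{\bf (H3)}] No subspace other than $\{0\}$ and $\RR^n$ is invariant under all the matrices $e^{-sA_0}A_je^{sA_0}$, $s\in\RR$, $1\le j\le m$.
\end{enumerate}
Under {\bf (H1)}, let $\Ga^v$ be the fundamental matrix obtained by replacing $B_t$ with $B_t+vt$, or equivalently $A_0$ with $A_0+A(v)$. Define
\begin{equation}\label{lambdas}
\la_T(v)=\frac1T\EE\log\|\Ga^v_T\|,\qquad
\la(v)=\inf_{T>0}\la_T(v),\qquad
\la^*=\inf_{T>0}\ \sup_{v\in\RR^m}\la_T(v).
\end{equation}
By Kingman's theorem, $t^{-1}\log\|\Ga^v_t\|\to\la(v)$ almost surely. Thus $\la(0)$ is the top Lyapunov exponent of \eqref{sys}.

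Our starting point is the work of Zheng and Hu \cite{ZH} on partially observed control. Their state and observation equations contain fractional terms of the form \eqref{sys}, which they remove by multiplying with an inverse fundamental matrix. They assume a nilpotency condition. On a fixed time interval they bound the moments of this matrix for $H>1/2$, and only its paths for $1/3<H<1/2$. The missing moments on a fixed interval follow from \cite{CLL,FR}, and finite-horizon maximum principles for rough systems have since been developed in \cite{HZ,FHTZ}. Stabilization and infinite-horizon control require more, namely the rate at which these moments grow.

For Brownian motion the answer is classical. Under a nondegeneracy condition, the limit $\Lambda(p)=\lim_tL(p,t)/t$ exists and satisfies Arnold's formula $\Lambda'(0)=\la(0)$; see \cite{Ar,AOP}. Almost sure exponential stability is then equivalent to moment stability. For fBm with commuting matrices the solution is explicit. For instance, $L(p,t)=pA_0t+p^2A_1^2t^{2H}/2$ if $n=m=1$, and \cite{DMP} treats related commuting equations of Skorohod type. Noncommuting equations have been studied on Lie groups \cite{BC} and through almost sure exponents \cite{GR,BG}. Superexponential growth of moments is also known for the parabolic Anderson model with noise that is fractional in time \cite{CHSX}. We know of no earlier determination of the growth of $L(p,t)$ for general noncommuting systems \eqref{sys}.

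We prove the following results.
\begin{enumerate}
\item[(i)] If $H>1/2$, then $L(p,t)/t^{2H}\to p^2\rho^2/2$. Here $A_0$ may be any bounded measurable process (Theorem \ref{t.lead}).
\item[(ii)] If $H>1/2$ and {\bf (H1)}, {\bf (H2)} hold, then Arnold's formula holds for the upper and lower limits of $L(p,t)/t$ with $\la^*$ in place of $\la(0)$. The system is moment stable exactly when $\la^*<0$ (Theorem \ref{t.skew}). It can happen that $\la(0)<0<\la^*$ (Proposition \ref{p.example}).
\item[(iii)] If $H>1/2$ and {\bf (H1)}, {\bf (H3)} hold, then for every $\theta>0$
\[
\lim_{t\to\infty}\frac{L(\theta t^{1-2H},t)}{t^{2-2H}}=\sup_{g\in\cH}\Big\{\theta\int_0^1\la(\dot g_s)\,ds-\frac12\|g\|_\cH^2\Big\},
\]
where $\cH$ is the Cameron--Martin space (Theorem \ref{t.cross}).
\item[(iv)] If $1/4<H<1/2$ and {\bf (H1)} holds, then $\Lambda(p)$ exists and is finite for every $p>0$, and $\Lambda(p)/p\to\la(0)$ as $p\downarrow0$ (Theorem \ref{t.rough}).
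\end{enumerate}
Assumption {\bf (H2)} is the usual setting of stabilization by noise \cite{ACW}. Two questions for $H>1/2$ remain open. Under {\bf (H2)} we do not prove that $L(p,t)/t$ converges for fixed $p$. We also do not classify all systems with $\rho=0$; Proposition \ref{p.osc} shows that infinitely many orders of growth between $t$ and $t^{2H}$ occur among them.

The reason for the change at $H=1/2$ is that giving $B$ a constant slope on $[0,t]$ has entropy cost of order $t^{2-2H}$. This is negligible compared with $t$ precisely when $H>1/2$. The difficulty is that $\log\|\Ga_t\|$ is only subadditive, and there is no Markov semigroup whose spectrum could be used. Our upper bounds rest on the variational formula of Bou\'e and Dupuis \cite{BD}. The lower bounds in (ii) and (iii) rest on a decoupling inequality for adjacent time intervals, which we derive from \cite{CDP} and Hardy's inequality. We also borrow the prediction kernel of fBm \cite{GN,Ha}, the use of returns to a hyperbolic set from \cite{Ka}, and Herman's subharmonicity argument \cite{He}.

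Section 2 collects the tools. Sections 3 and 4 deal with $H>1/2$, first at leading order and then for small moments. Section 5 deals with $H<1/2$. Section 6 gives the consequences for stability and output feedback. Two auxiliary lemmas are proved in the appendix.

\section{Preliminary}

The letters $c,C$ denote positive constants, independent of $t$, which may change from line to line.

\subsection{Shifts of the noise}
Put $a=H-\frac12$. We use the representation
\begin{equation}\label{mvn}
B_t=c_H\int_\RR\big[(t-r)_+^a-(-r)_+^a\big]\,d\beta_r ,
\end{equation}
where $\beta$ is a two-sided Brownian motion in $\RR^m$. Let $\cF_t$ be generated by the increments of $\beta$ before time $t$. For $u\in L^2(\RR;\RR^m)$, let $Ku$ be the path obtained by replacing $d\beta_r$ with $u_r\,dr$ in \eqref{mvn}. Then $\cH=KL^2$ and $\|Ku\|_\cH=\|u\|_2$.

Let $\cA$ be the set of progressively measurable $u$ with $\EE\|u\|_2^2<\infty$. For a functional $G$ of $\beta$, let $G^u$ be its value when $d\beta$ is replaced by $d\beta+u\,dr$. The shifted law is absolutely continuous with respect to the original one, so almost sure relations are preserved, and $B^u=B+Ku$.

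If $G$ is $\cF_t$-measurable and $\EE e^{c|G|}<\infty$ for all $c$, then
\begin{equation}\label{bd}
\log\EE e^G=\sup_{u\in\cA}\EE\Big[G^u-\frac12\|u\|_2^2\Big].
\end{equation}
For bounded $G$ and a bounded time interval this is the formula of \cite{BD}. A deterministic change of time gives it on $(-\infty,t]$. Applying the bounded case to truncations of $|G|/(2\delta)$ yields
\begin{equation}\label{ent}
\EE|G^u|\le2\delta\log\EE e^{|G|/(2\delta)}+\delta\,\EE\|u\|_2^2,\qquad\delta>0 .
\end{equation}
This inequality bounds the energy of nearly optimal $u$ and, applied to the difference between $G$ and its truncation, gives \eqref{bd} in the stated generality.

For a deterministic $h\in\cH$, a measurable set $E$ of paths and $\gamma>1$, the Cameron--Martin formula and H\"older's inequality give
\begin{equation}\label{shift}
\PP(B\in E)\ge\PP(B+h\in E)^\gamma\exp\Big(-\frac{\gamma}{2(\gamma-1)}\|h\|_\cH^2\Big).
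\end{equation}

\subsection{Linear equations}
Write $F_{s,t}=\log\|\Ga_{s,t}\|$ and $F_t=F_{0,t}$. Then $F_{s,t}\le F_{s,r}+F_{r,t}$ for $s\le r\le t$. Under {\bf (H1)}, $F_{s,t}$ is a measurable function of the increments of $B$ on $[s,t]$, and its law depends only on $t-s$.

When $H>1/2$ we fix $q\in(1/H,2)$ and write $\|\cdot\|_{q;I}$, or $\|\cdot\|_q$, for the $q$-variation seminorm on an interval $I$. Its $q$-th power is superadditive in $I$. For a continuous matrix path $Z$ of finite $q$-variation, let $\cG(Z)$ be the terminal value of the solution of $dY=dZ\,Y$ started at the identity. We use two standard facts \cite{FV}, whose constants do not depend on the interval. The map $\cG$ is Lipschitz on sets bounded in $q$-variation, and
\begin{equation}\label{young}
\log\|\cG(Z)^{\pm1}\|\le C(1+\|Z\|_q^q).
\end{equation}
We write $\Ga_t(x)$ for the fundamental matrix of \eqref{sys} with $B$ replaced by a path $x$.

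For all $H$ considered here, under {\bf (H1)},
\begin{equation}\label{mom}
\EE\exp\Big(c\sup_{0\le s\le t\le T}|F_{s,t}|\Big)<\infty\qquad\text{for all }c,T>0 .
\end{equation}
For $H>1/2$ this follows from \eqref{young} and Fernique's theorem. For $H<1/2$, by \cite{CLL}, the interval $[0,T]$ can be cut into pieces on which the rough path has variation norm at most one, and the number of pieces has all exponential moments. On each piece $\Ga$ and its inverse are bounded by a constant; see also \cite{FR}. Finally, Liouville's formula gives $\la(v)\ge n^{-1}\operatorname{tr}(A_0+A(v))>-\infty$.

\subsection{The Cameron--Martin norm when $H\in(1/2,1)$}
In this case $h\mapsto\dot h$ identifies $\cH$ with the homogeneous Sobolev space of order $a\in(0,1/2)$. This is the space of $f\in L^{1/(1-H)}(\RR)$ for which
\[
[f]^2:=\iint\frac{|f(s)-f(r)|^2}{|s-r|^{2H}}\,ds\,dr<\infty ,
\]
and $\|h\|_\cH^2$ is a constant multiple of $[\dot h]^2$. It embeds compactly in $L^2(I)$ for bounded $I$. The path with $\dot h=v1_{[0,t]}$ has
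\begin{equation}\label{slope}
\|h\|_\cH^2=C|v|^2t^{2-2H}.
\end{equation}
Let $I_k=[kT,(k+1)T]$, let $J\ge0$ be an integer, and let $v_k$ be the mean of $\dot h$ on $I_{k-J}$. Jensen's inequality gives
\begin{equation}\label{poinc}
\sum_k\int_{I_k}|\dot h_s-v_k|^2ds\le C(J+1)^{2H}T^{2H-1}\|h\|_\cH^2 .
\end{equation}

The next lemma needs no gaps between the intervals.

\begin{lemma}\label{l.dec}
Let $H\in(1/2,1)$. There is $Q=Q(H)<\infty$ with the following property. If $I_1,\dots,I_N$ are bounded intervals with disjoint interiors, and each event $E_k$ depends only on the increments of $B$ on $I_k$, then
\[
\PP(E_1\cap\dots\cap E_N)\ge\prod_{k=1}^N\PP(E_k)^Q .
\]
\end{lemma}

\begin{proof}
Let $h_k\in\cH$ and define $h$ by $\dot h=\sum_k\dot h_k1_{I_k}$. Pairs $(s,r)$ that lie in the same $I_k$ contribute at most $\sum_k[\dot h_k]^2$ to $[\dot h]^2$. The other pairs contribute at most
\[
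4\sum_k\int_{I_k}|\dot h_k(s)|^2\int_{\RR\setminus I_k}\frac{dr\,ds}{|s-r|^{2H}}
\le C\sum_k\int_{I_k}\frac{|\dot h_k(s)|^2\,ds}{\operatorname{dist}(s,\partial I_k)^{2a}} .
\]
Hardy's inequality \cite{FS} states that $\int|f(s)|^2|s-s_0|^{-2a}ds\le C[f]^2$ for $0<a<1/2$. Using it at both ends of each interval, we obtain $\|h\|_\cH^2\le Q\sum_k\|h_k\|_\cH^2$.

Let $\varphi_k$ be a step function supported in $I_k$, let $Y_k=\int\varphi_k\cdot dB$, and take $h_k(t)=\EE[B_tY_k]$. Then $\EE Y_k^2=\|h_k\|_\cH^2=\int\varphi_k\cdot\dot h_k$. Hence
\[
\sum_k\EE Y_k^2=\int\sum_k\varphi_k\cdot\dot h\le\|h\|_\cH\Big\|\sum_kY_k\Big\|_{L^2(\Omega)},
\]
which gives $\sum_k\EE Y_k^2\le Q\,\EE(\sum_kY_k)^2$.

Thus, if $\xi_k$ is a finite vector of increments on $I_k$, the covariance matrix of $(\xi_1,\dots,\xi_N)$ dominates $1/Q$ times its block diagonal part. For centred Gaussian vectors with this property, \cite[Theorem 1]{CDP} states that
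\[
\EE\prod_kf_k(\xi_k)\ge\prod_k\big(\EE f_k(\xi_k)^{1/Q}\big)^Q\qquad\text{for all measurable }f_k\ge0 .
\]
This proves the lemma for cylinder events. The general case follows by approximating each $E_k$ in probability.
\end{proof}

\section{The leading order in the Young framework}

In this section $H\in(1/2,1)$. We begin with two deterministic estimates of frozen-coefficient type.

\begin{lemma}\label{l.up}
Let $\cK$ be a compact set of matrices on which $\mathfrak a\le r$, where $r\ge0$, and let $\vare>0$. There is $C$ such that, if $Y$ is a linear path with increment $\ell M$, where $M\in\cK$ and $\ell\ge0$, then for every $Z$
\[
\log\|\cG(Y+Z)\|\le(r+\vare)\ell+C(1+\|Z\|_q^q).
\]
\end{lemma}

\begin{proof}
Cauchy's formula and compactness give $\|e^{sM}\|\le Ce^{(r+\vare/2)s}$ for $M\in\cK$ and $s\ge0$. Fix $\ell_0>0$ with $\max_\cK\|e^{\ell_0M}\|<e^{(r+\vare)\ell_0}$. Cut the interval into $\lfloor\ell/\ell_0\rfloor$ pieces on which $Y$ has increment $\ell_0M$, and one remainder.

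By the continuity of $\cG$, there is $\delta>0$ such that a full piece $I$ with $\|Z\|_{q;I}\le\delta$ contributes at most $(r+\vare)\ell_0$ to the logarithm. By \eqref{young}, any other full piece contributes at most $C\|Z\|_{q;I}^q$, and the remainder at most $C(1+\|Z\|_q^q)$. Superadditivity completes the proof.
\end{proof}

\begin{lemma}\label{l.low}
For a matrix $M$ and $\vare>0$ there are $c,\delta>0$ with the following property. Let $\phi$ increase continuously from $0$ to $\ell$. Suppose that $\|Z\|_{q;I}\le\delta$ on every interval $I$ on which $\phi$ increases by at most one. Then
\[
\|\cG(\phi M+Z)\|\ge ce^{(\mathfrak a(M)-\vare)\ell}.
\]
\end{lemma}

\begin{proof}
Write $x=x'+x''$, where $x'$ is the spectral projection of $x$ for the eigenvalues with real part $\mathfrak a(M)$. Choose norms on the two subspaces such that $|e^Mx'|\ge b'|x'|$ and $|e^Mx''|\le b''|x''|$, with $b'>b''$ and $b'>e^{\mathfrak a(M)-\vare}$. Every matrix close enough to $e^M$ preserves the cone $|x''|\le|x'|$, and on this cone it multiplies $|x'|$ by at least $e^{\mathfrak a(M)-\vare}$. For small $\delta$, the matrix $\cG(\phi M+Z)$ is a product of $\lfloor\ell\rfloor$ such matrices and one last factor with bounded inverse.
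\end{proof}

To verify the hypothesis of Lemma \ref{l.low} we shall use that, for each $\eta>0$,
\begin{equation}\label{small}
\sup\{\|B\|_{q;I}:\ I\subset[0,t],\ |I|\le t^{-\eta}\}\to0\quad\text{in probability as }t\to\infty .
\end{equation}
Indeed, the $1/q$-H\"older norms of $B$ on the intervals $[k,k+2]$, $0\le k\le t$, have Gaussian tails. With probability tending to one they are all less than $\log t$.

For $t\ge1$, cut $[0,t]$ into $\lceil t\rceil$ equal intervals. Let $\Delta_k$ be the increment of $B$ on the $k$-th interval, and let $y_k$ be the difference between $B$ and its linear interpolation there. Set
\[
S_t=\sum_k|\Delta_k|,\qquad U_t=\sum_k\|y_k\|_q^q .
\]

\begin{lemma}\label{l.gauss}
For all $b>0$ and $t\ge1$,
\[
\log\EE e^{bS_t}\le\tfrac12b^2t^{2H}+Cbt,\qquad\log\EE e^{bU_t}\le C_bt .
\]
\end{lemma}

\begin{proof}
The increments of each component of $B$ are positively correlated. Hence $\sum_ke_k\cdot\Delta_k$ has variance at most $t^{2H}$ for all unit vectors $e_k$. It follows that $S_t$ is Lipschitz along $\cH$ with constant $t^H$. Since $\EE S_t\le Ct$, Gaussian concentration gives the first bound.

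By \eqref{poinc} with $J=0$, the seminorm $D=(\sum_k\|y_k\|_q^2)^{1/2}$ is Lipschitz along $\cH$ with a constant independent of $t$. Also $\EE D\le C\sqrt t$. Concentration gives $\EE e^{\eta D^2}\le e^{Ct}$ for a small $\eta>0$. Since $q<2$, we have $bU_t\le\eta D^2+C_bt$.
\end{proof}

\begin{theorem}\label{t.lead}
Let $H\in(1/2,1)$, and let $A_0=A_0(t,\omega)$ be measurable and bounded by a deterministic constant. Then for every $p>0$
\[
\lim_{t\to\infty}\frac1{t^{2H}}\log\EE\|\Ga_t\|^p=\frac{p^2\rho^2}2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{l.up}, with $\cK=\{A(e):|e|=1\}$, on each of the $\lceil t\rceil$ intervals. This gives $F_t\le(\rho+\vare)S_t+C(t+U_t)$. By H\"older's inequality and Lemma \ref{l.gauss},
\[
L(p,t)\le\tfrac12(1+\vare)p^2(\rho+\vare)^2t^{2H}+Ct ,
\]
which proves the upper bound.

If $\rho=0$, Jensen's inequality and Liouville's formula give $L(p,t)\ge-Ct$, and we are done. Otherwise choose a unit vector $e$ with $\mathfrak a(A(e))=\rho$, and put
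\[
\phi(s)=p\rho\,\EE[B^1_sB^1_t],\qquad h=\phi e .
\]
Then $\|h\|_\cH^2=p^2\rho^2t^{2H}$ and $\phi(t)=p\rho t^{2H}$. On $[0,t]$ we have
\[
\phi'(s)=p\rho H\big(s^{2H-1}+(t-s)^{2H-1}\big)\ge p\rho Ht^{2H-1}.
\]
By \eqref{small} and Lemma \ref{l.low}, with probability tending to one the path $B+h$ lies in a measurable set $E$ of paths $x$ for which
\[
\|\Ga_t(x)\|\ge c\exp\big((\rho-\vare)p\rho t^{2H}\big).
\]
The set $E$ depends on $A_0$ only through its bound. Now \eqref{shift} yields
\[
\liminf_{t\to\infty}\frac{L(p,t)}{t^{2H}}\ge p^2\rho(\rho-\vare)-\frac{\gamma}{2(\gamma-1)}p^2\rho^2 .
\]
Let $\vare\to0$ and $\gamma\to\infty$.
\end{proof}

The condition $\rho=0$ does not imply that the moments grow at most exponentially.

\begin{proposition}\label{p.osc}
Let $H\in(1/2,1)$, $n\ge2$, $m=1$ and $\sigma\ne0$. Let \eqref{sys} be the first order form of
\[
x^{(n)}=c_0x+\dots+c_{n-1}x^{(n-1)}+\sigma x\dot B ,
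\]
with real constants $c_i$. Then $\rho=0$, and for each $p>0$ the ratio
\[
L(p,t)\big/t^{1+(2H-1)/(2n-1)}
\]
stays between two positive constants for large $t$.
\end{proposition}

\begin{proof}
Here $A_1=\sigma E_{n1}$, where $E_{ij}$ are the matrix units. Let $N=\sum_iE_{i,i+1}$. For $b\ge1$, conjugation by $\operatorname{diag}(1,b^{-1},\dots,b^{1-n})$ turns $A_0$ into $bN+O(1)$ and $A_1$ into $\sigma b^{1-n}E_{n1}$. It changes $F_t$ by at most $C\log b$. Take $b=\delta t^{(2H-1)/(2n-1)}$ with $\delta>0$ fixed.

Lemma \ref{l.up}, with $\cK$ the unit ball, gives $F_t\le C(bt+b^{1-n}S_t+U_t)$. By Lemma \ref{l.gauss}, $L(p,t)\le C(bt+b^{2-2n}t^{2H})$, which is the upper bound.

For the lower bound, add the slope $b^n/\sigma$ to $B$ on $[0,t]$. The conjugated drift becomes $b(N+E_{n1})+O(1)$, and $\mathfrak a(N+E_{n1})=1$. By Lemma \ref{l.low} and \eqref{small}, the shifted value of $F_t$ exceeds $bt/2$ with probability tending to one. From \eqref{shift} and \eqref{slope} we get, for large $t$,
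\[
L(p,t)\ge\tfrac12pbt-Cb^{2n}t^{2-2H}-1=\big(\tfrac12p-C\delta^{2n-1}\big)bt-1 ,
\]
where $C$ does not depend on $\delta$. Choose $\delta$ small.
\end{proof}

\section{The small moments in the Young framework}

In this section $H\in(1/2,1)$ and {\bf (H1)} holds.

\subsection{Comparison with constant drifts}
Put $\iota=0$ if {\bf (H2)} holds, and $\iota=1$ otherwise.

\begin{lemma}\label{l.loc}
For $T,\vare>0$ there is $C$ such that, for all $t>0$ and $u\in\cA$, with $h=Ku$,
\[
\EE F_t^u\le\EE\int_0^t\big[\la_T(\dot h_s)+\vare(1+\iota|\dot h_s|^2)\big]ds+C\big(1+\EE\|u\|_2^2\big).
\]
Moreover $\la_T$ is continuous and $|\la_T(v)|\le C(1+|v|^q)$.
\end{lemma}

\begin{proof}
Let $f(x)=\log\|\Ga_T(x)\|$. This function is uniformly continuous on sets bounded in $q$-variation, and $|f(x)|\le C(1+\|x\|_q^q)$. The last assertion follows. We claim that for every $\delta>0$
\begin{equation}\label{mod}
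|f(x+y)-f(x)|\le\delta(1+\iota\|x\|_q^2)+C_\delta\int_0^T|\dot y_s|^2ds .
\end{equation}
Suppose first that $\iota=1$. Since $q<2$, the growth bound gives \eqref{mod} when $\|x\|_q$ is large. For bounded $\|x\|_q$, use uniform continuity if $\int|\dot y|^2$ is small, and the growth bound otherwise. Under {\bf (H2)}, the noise drops out of the equation for $|X|^2$, so
\begin{equation}\label{bdd}
\|\Ga_{s,t}(x)^{\pm1}\|\le e^{\|A_0\|(t-s)}\qquad\text{for every }x .
\end{equation}
Variation of constants then gives $|f(x+y)-f(x)|\le C\int_0^T|\dot y|$, which implies \eqref{mod} with $\iota=0$.

Fix an integer $J\ge1$ and let $I_k=[kT,(k+1)T]$. For $s\in[0,T]$ put
\[
x_k(s)=B_{kT+s}-B_{kT},\qquad z_k(s)=\EE[x_k(s)\mid\cF_{(k-J)T}].
\]
By \eqref{mvn}, the path $x_k-z_k$ is independent of $\cF_{(k-J)T}$, and
\[
\EE\|x_k-z_k\|_q^2\le\EE\|x_k\|_q^2,\qquad\EE|\dot z_k(s)|^2\le C(JT)^{2H-2}.
\]
Let $v_k$ be the mean of $\dot h$ on $I_{k-J-1}$. It is $\cF_{(k-J)T}$-measurable because $u$ is adapted. Denote the path $s\mapsto vs$ by $\bar v$.

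We use \eqref{mod} three times. It first replaces $\EE F^u_{kT,(k+1)T}$ by $\EE f(x_k-z_k+\bar v_k)$. Next, after conditioning on $\cF_{(k-J)T}$, it replaces $\EE f(x_k-z_k+\bar v)$ by $\EE f(x_k+\bar v)=T\la_T(v)$ for each fixed $v$. Finally it replaces $T\la_T(v_k)$ by $\int_{I_k}\la_T(\dot h_s)ds$. Since $T|v_k|^2\le2\int_{I_k}|\dot h|^2+2\int_{I_k}|\dot h-v_k|^2$, the total error is at most
\[
C_T\delta\,\EE\int_{I_k}(1+\iota|\dot h_s|^2)ds+C_{T,\delta}\Big(J^{2H-2}+\EE\int_{I_k}|\dot h_s-v_k|^2ds\Big).
\]
Choose $\delta$ small and then $J$ large. Sum over the intervals $I_k\subset[0,t]$ and use \eqref{poinc}. On the remaining interval, whose length is less than $T$, the contributions to both sides of the claimed inequality are bounded by $C(1+\EE\|u\|_2^2)$. This follows from \eqref{ent}, \eqref{mom} and the Sobolev embedding.
\end{proof}

Together with \eqref{bd}, the lemma gives
\begin{equation}\label{master}
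L(p,t)\le pC+\sup_{h\in\cH}\Big\{p\int_0^t\big[\la_T(\dot h_s)+\vare(1+\iota|\dot h_s|^2)\big]ds-\big(\tfrac12-pC\big)\|h\|_\cH^2\Big\},
\end{equation}
where $C$ does not depend on $p$ or $t$.

\subsection{Skew-symmetric noise}
Under {\bf (H2)} the function $T\mapsto T\sup_v\la_T(v)$ is subadditive and locally bounded. Hence $\la^*=\lim_{T\to\infty}\sup_v\la_T(v)$.

\begin{theorem}\label{t.skew}
Let $H\in(1/2,1)$ and let {\bf (H1)} and {\bf (H2)} hold. Then
\[
\liminf_{t\to\infty}\frac{L(p,t)}{pt}\ge\la^*\quad\text{for every }p>0,\qquad
\lim_{p\downarrow0}\limsup_{t\to\infty}\frac{L(p,t)}{pt}=\la^* .
\]
In particular, \eqref{sys} is moment stable if and only if there is $T>0$ such that
\[
\sup_{v\in\RR^m}\EE\log\|\Ga^v_T\|<0 .
\]
\end{theorem}

\begin{proof}
If $pC\le1/2$, then \eqref{master} gives $L(p,t)\le pC+pt(\sup_v\la_T(v)+\vare)$. It therefore suffices to prove the first inequality. The nearly optimal slopes may tend to infinity with $T$, so we first pass to a limit.

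\emph{Step 1: a limiting sequence of matrices.} Choose $v_i$ with $\la_{2^i}(v_i)\ge\la^*-1/i$. By subadditivity, $\la_{2^j}(v_i)\ge\la^*-1/i$ for all $j\le i$. By \eqref{bdd}, the stationary sequences $(\Ga^{v_i}_{k,k+1})_{k\in\mathbb Z}$ take values in a fixed compact set of invertible matrices. Along a subsequence they converge in law to a stationary sequence $(M_k)$. We denote its law by $\mathbf P$ and the shift by $\vartheta$. Put $P_T=M_{T-1}\cdots M_0$. The top exponent $\chi=\lim_TT^{-1}\log\|P_T\|$ may be random, but its mean is at least $\la^*$. Thus $\mathbf P(\chi\ge\la^*)>0$.

By the two-sided Oseledets theorem \cite{ArB}, there is a random nonzero projection $\Pi$ with $P_T\Pi=(\Pi\circ\vartheta^T)P_T$ and the following property. Uniformly over unit vectors, $P_T$ has growth rate $\chi$ on the range of $\Pi$ and a strictly smaller rate on its kernel. Choose a deterministic nonzero projection $\Pi_0$ such that
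\[
\Omega_0=\{\chi\ge\la^*,\ \|\Pi-\Pi_0\|<1/4\}
\]
has positive probability. Write $x'=\Pi_0x$ and $x''=x-x'$.

\emph{Step 2: an open set of expanding matrices.} Fix $\vare>0$. Let $\cO_T$ be the set of matrices $M$ such that
\[
|(Mx)''|<|(Mx)'|\quad\text{and}\quad|(Mx)'|>e^{(\la^*-\vare)T}|x'|
\]
for all $x\ne0$ with $|x''|\le|x'|$. This set is open. Any product of $N$ of its elements has norm at least $e^{(\la^*-\vare)NT}/\|\Pi_0\|$.

Let $|x''|\le|x'|=1$. On $\Omega_0$ we have $|\Pi x|\ge1/2$. Hence $P_Tx=y+o(|y|)$ as $T\to\infty$, where $y=P_T\Pi x$ and $|y|=e^{\chi T+o(T)}$, uniformly in $x$. On $\vartheta^{-T}\Omega_0$ we also have
\[
|y''|=|(\Pi\circ\vartheta^T-\Pi_0)y|\le|y|/4 .
\]
It follows that
\[
\mathbf P(P_T\in\cO_T)\ge\mathbf P(\Omega_0\cap\vartheta^{-T}\Omega_0)-o(1).
\]
By the mean ergodic theorem, the Ces\`aro limit of the right side is at least $\mathbf P(\Omega_0)^2$. Put $c_0=\mathbf P(\Omega_0)^2/2$. There are then arbitrarily large integers $T$ with $\mathbf P(P_T\in\cO_T)>c_0$. Since $\cO_T$ is open, for each such $T$ there is a finite slope $v=v_i$ with $\PP(\Ga^v_T\in\cO_T)>c_0$.

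\emph{Step 3: concatenation.} By Lemma \ref{l.dec}, the $N$ matrices $\Ga^v_{kT,(k+1)T}$, $0\le k<N$, all lie in $\cO_T$ with probability at least $c_0^{QN}$. By \eqref{shift} with $\gamma=2$ and \eqref{slope},
\[
L(p,NT)\ge p(\la^*-\vare)NT-p\log\|\Pi_0\|+2QN\log c_0-C|v|^2(NT)^{2-2H}.
\]
The last term is $o(N)$. Using \eqref{bdd} for the intermediate times, we obtain
\[
\liminf_{t\to\infty}\frac{L(p,t)}t\ge p(\la^*-\vare)+\frac{2Q\log c_0}T .
\]
Let $T\to\infty$ and then $\vare\to0$.
\end{proof}

\subsection{Moments of order $t^{1-2H}$}
We now identify the scale on which the exponents $\la(v)$, $v\ne0$, start to affect the moments. The next two lemmas are proved in the appendix. The second is needed because we only know that $\la$ is upper semicontinuous. Note that $|\la(v)|\le C(1+|v|^q)$. For $\theta>0$ and $g\in\cH$ set
\[
\Psi_\theta(g)=\theta\int_0^1\la(\dot g_s)\,ds-\frac12\|g\|_\cH^2 .
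\]

\begin{lemma}\label{l.conn}
Assume {\bf (H3)}. For all nonzero $n\times n$ matrices $M,M'$ and all $v$, the support of the law of $\Ga^v_1$ contains a matrix $G$ with $M'GM\ne0$.
\end{lemma}

\begin{lemma}\label{l.step}
The supremum of $\Psi_\theta$ is unchanged if $\dot g$ is required to be a step function on $[0,1]$.
\end{lemma}

\begin{theorem}\label{t.cross}
Let $H\in(1/2,1)$ and let {\bf (H1)} and {\bf (H3)} hold. Then for every $\theta>0$
\[
\lim_{t\to\infty}\frac1{t^{2-2H}}\log\EE\|\Ga_t\|^{\theta t^{1-2H}}=\Phi(\theta):=\sup_{g\in\cH}\Psi_\theta(g).
\]
Moreover, $\Phi(\theta)/\theta$ tends to $\la(0)$ as $\theta\downarrow0$ and to $\sup_v\la(v)$ as $\theta\to\infty$.
\end{theorem}

\begin{proof}
Let $p=\theta t^{1-2H}$. The substitution $h(s)=tg(s/t)$ gives $\dot h(s)=\dot g(s/t)$ and $\|h\|_\cH^2=t^{2-2H}\|g\|_\cH^2$.

\emph{Upper bound.} Let $\Psi_{\theta,T}$ be defined like $\Psi_\theta$, with $\la_T$ in place of $\la$. Make the substitution in \eqref{master}, let $t\to\infty$, and then let $\vare\to0$. Since $\la_T$ has subquadratic growth, the relevant $g$ stay in a bounded subset of $\cH$. We obtain
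\[
\limsup_{t\to\infty}t^{2H-2}L(p,t)\le\sup\Psi_{\theta,T}.
\]
By the compact embedding, $\Psi_{\theta,T}$ is weakly upper semicontinuous and its superlevel sets are weakly compact. Along $T=2^j$ these functionals decrease to $\Psi_\theta$. Hence their suprema decrease to $\Phi(\theta)$.

\emph{Lower bound.} By Lemma \ref{l.step}, we may assume that $\dot g=v_i$ on $(s_{i-1},s_i)$, where $0=s_0<\dots<s_k=1$. For large $t$,
\[
\Ga_t(B+h)=M_kG_k\cdots M_1G_1,\qquad G_i=\Ga^{v_i}_{ts_{i-1},\,ts_{i-1}+1},\quad M_i=\Ga^{v_i}_{ts_{i-1}+1,\,ts_i}.
\]
With probability tending to one,
\begin{equation}\label{typ}
\log\|M_i\|\ge t(s_i-s_{i-1})(\la(v_i)-\vare).
\end{equation}
Given any sequence of times tending to infinity, pass to a subsequence along which each $M_i/\|M_i\|$ converges in law. Choose $\bar M_i$ in the support of its limit. By Lemma \ref{l.conn} and induction, there are $\bar G_i$ in the support of the law of $G_i$ with $\bar M_k\bar G_k\cdots\bar M_1\bar G_1\ne0$. The norm of this product stays bounded below when its factors vary in small neighbourhoods.

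Consider the $k$ events that $G_i$ lies in its neighbourhood, and the $k$ events that $M_i/\|M_i\|$ lies in its neighbourhood and \eqref{typ} holds. Their probabilities are bounded below, and they depend on intervals with disjoint interiors. By Lemma \ref{l.dec}, with probability bounded below,
\[
\log\|\Ga_t(B+h)\|\ge t\int_0^1\la(\dot g_s)ds-\vare t-C .
\]
Apply \eqref{shift}, and let $\vare\to0$ and $\gamma\to\infty$. This gives $\liminf_tt^{2H-2}L(p,t)\ge\Psi_\theta(g)$.

Finally, $\Phi(\theta)/\theta=\sup_g\{\int_0^1\la(\dot g)-\|g\|_\cH^2/(2\theta)\}$. Constant slopes give the limit as $\theta\to\infty$. For $\theta\downarrow0$, use $g=0$ for the lower bound. For the upper bound use $\la(v)\le\la_T(0)+\vare+C_{T,\vare}|v|^2$, which follows from \eqref{mod}.
\end{proof}

\section{The moments in the rough path framework}

In this section $H\in(1/4,1/2)$, so that $a<0$. We show that a nearly optimal shift on a long interval can be reproduced on shorter intervals at almost the same average cost. Let
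\[
\kappa(r)=\frac{|\sin\pi a|}{\pi}\,\frac{r^a}{1+r},\qquad r>0 .
\]
This is the prediction kernel of \cite{GN,Ha}. Because $a<0$, it is a probability density. For $u\in L^2(\RR;\RR^m)$, $\tau\in\RR$ and $s>0$ set
\[
u^{[\tau]}(s)=u(\tau+s)-\int_0^\infty\kappa(r)u(\tau-sr)\,dr .
\]
With $\hat f(\xi)=\int e^{-i\xi r}f(r)dr$, define
\[
\mu_T(\xi)=\frac1T\int_0^T\big|e^{i\xi s}-\hat\kappa(\xi s)\big|^2ds .
\]
We have $0\le\mu_T\le4$ and $\mu_T(0)=0$. By the Riemann--Lebesgue lemma, $\mu_T$ extends continuously to $[-\infty,\infty]$ with $\mu_T(\pm\infty)=1$, and $\mu_T(\xi)\to1$ as $T\to\infty$ for each $\xi\ne0$.

\begin{lemma}\label{l.window}
For $h=Ku$, $\tau\in\RR$ and $t,T>0$,
\begin{gather}
h(\tau+t)-h(\tau)=c_H\int_0^t(t-s)^au^{[\tau]}(s)\,ds,\label{same}\\
\frac1T\int_\RR\int_0^T|u^{[\tau]}(s)|^2ds\,d\tau=\frac1{2\pi}\int_\RR\mu_T(\xi)|\hat u(\xi)|^2d\xi .\label{cost}
\end{gather}
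\end{lemma}

\begin{proof}
For $r>0$, the substitution $z=r(t-s)/s$ gives
\begin{align*}
\int_0^t(t-s)^a\kappa\Big(\frac rs\Big)\frac{ds}s
&=\frac{|\sin\pi a|}\pi\int_0^\infty z^a\Big(\frac1{r+z}-\frac1{r+t+z}\Big)dz\\
&=r^a-(t+r)^a .
\end{align*}
By \eqref{mvn}, the left side of \eqref{same} equals
\[
c_H\int_0^t(t-s)^au(\tau+s)\,ds-c_H\int_0^\infty\big[r^a-(t+r)^a\big]u(\tau-r)\,dr .
\]
Fubini's theorem now gives \eqref{same}. For fixed $s$, the Fourier transform of $\tau\mapsto u^{[\tau]}(s)$ is $(e^{i\xi s}-\hat\kappa(\xi s))\hat u(\xi)$. Plancherel's theorem gives \eqref{cost}.
\end{proof}

\begin{theorem}\label{t.rough}
Let $H\in(1/4,1/2)$ and let {\bf (H1)} hold. For every $p>0$ the limit
\[
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\EE\|\Ga_t\|^p
\]
exists, and for every $T>0$
\begin{equation}\label{two}
p\la(0)\le\Lambda(p)\le\frac1{8T}\log\EE\|\Ga_T\|^{8p}<\infty .
\end{equation}
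Consequently $\lim_{p\downarrow0}\Lambda(p)/p=\la(0)$, and \eqref{sys} is moment stable if and only if $\la(0)<0$.
\end{theorem}

\begin{proof}
Fix $T$ and let $t>2T$. Apply subadditivity along the grid $x+T\mathbb Z$ and average over $x\in[0,T]$. This gives
\begin{equation}\label{avg}
F_t\le\frac1T\int_0^{t-T}F_{\tau,\tau+T}\,d\tau+R_0+R_{t-T},\qquad R_\tau=\sup_{\tau\le s\le s'\le\tau+T}|F_{s,s'}| .
\end{equation}
Choose $u\in\cA$, depending on $t$ but not on $T$, which attains the supremum in \eqref{bd} for $G=pF_t$ up to an error of one. Define the finite measure
\[
\nu_t(d\xi)=\frac{\EE|\hat u(\xi)|^2}{2\pi t}\,d\xi ,
\]
whose mass is $\EE\|u\|_2^2/t$.

For almost every $\tau$, the process $w(s)=u^{[\tau]}(s-\tau)1_{(\tau,\tau+T)}(s)$ belongs to $\cA$. By \eqref{same}, $Kw$ and $Ku$ have the same increments on $[\tau,\tau+T]$. Hence $F^u_{\tau,\tau+T}=F^w_{\tau,\tau+T}$ almost surely. For $b\ge1$, formula \eqref{bd} then yields
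\[
bp\,\EE F^u_{\tau,\tau+T}\le L(bp,T)+\frac12\EE\int_0^T|u^{[\tau]}(s)|^2ds .
\]
Insert this in \eqref{avg}, use \eqref{cost}, and bound the last two terms of \eqref{avg} by \eqref{ent} and \eqref{mom}. For every $\delta>0$ we obtain
\begin{equation}\label{key}
\frac{L(p,t)}t\le\frac{t-T}t\,\frac{L(bp,T)}{bT}+\int\Big(\frac{\mu_T}{2b}-\frac12+\delta\Big)d\nu_t+\frac{C_{p,T,\delta}}t .
\end{equation}

First take $b=8$ and $\delta=1/8$. The integrand is then at most $-1/8$. By Jensen's inequality, $L(p,t)\ge p\la(0)t$. Therefore the masses of the $\nu_t$ stay bounded as $t\to\infty$, and \eqref{two} holds for $\overline\Lambda=\limsup_tL(p,t)/t$.

Next choose $t_k\to\infty$ such that $L(p,t_k)/t_k\to\overline\Lambda$ and $\nu_{t_k}$ converges weakly to a finite measure $\nu$ on $[-\infty,\infty]$. The measure $\nu$ does not depend on $T$. Take $b=1$ in \eqref{key}, let $k\to\infty$, and then let $\delta\to0$. For every $T$ we get
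\[
\overline\Lambda\le\frac{L(p,T)}T+\frac12\int(\mu_T-1)\,d\nu .
\]
By dominated convergence the integral tends to $-\nu(\{0\})\le0$ as $T\to\infty$. Hence $\overline\Lambda\le\liminf_TL(p,T)/T$, and the limit exists.

Finally, \eqref{mom} implies that $L(8p,T)/(8pT)\to\la_T(0)$ as $p\downarrow0$. Divide \eqref{two} by $p$, let $p\downarrow0$, and take the infimum over $T$.
\end{proof}

\section{Stability and partially observed systems}

\subsection{Almost sure stability is not sufficient when $H>1/2$}

\begin{proposition}\label{p.example}
Let $H\in(1/2,1)$ and $m=1$. In $\RR^2=\mathbb C$ consider
\[
dz=\big(-\tfrac1{20}z+\bar z+ibz\big)dt+iz\,dB ,
\]
which satisfies {\bf (H1)} and {\bf (H2)}. For all large $b$ we have $\la(0)<0$, while $\la^*\ge1/20$. Thus $\|\Ga_t\|$ decays exponentially almost surely, and all its positive moments grow exponentially.
\end{proposition}

\begin{proof}
The process $\zeta=e^{t/20-ibt-iB_t}z$ solves $\dot\zeta=e^{-2ibt-2iB_t}\bar\zeta$. As $b\to\infty$, the primitive of this coefficient tends to zero uniformly on $[0,1]$. Integration by parts gives $\zeta_1\to\zeta_0$. By bounded convergence, $\la(0)\le\la_1(0)\to-1/20$.

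The number $\la^*$ does not depend on $b$. To bound it, drop the terms $-z/20$ and $ibz$; we must show that the remaining system has $\la^*\ge1/10$. After complexification and a unitary change of basis, this system with slope $v$ reads
\[
dz_1=(ivz_1+z_2)dt+iz_1dB,\qquad dz_2=(z_1-ivz_2)dt-iz_2dB .
\]
Start it at $(1,0)$ and allow complex $v$. The function $f(v)=e^{-ivT}z_1(T)$ is entire. Differentiating $|z_1|^2+|z_2|^2$ shows that $|f|\le e^T$ when $\operatorname{Im}v\le0$. Hence $\log|f(-2i)|$ is at most a Poisson average of $\log|f(v)|\le\log\|\Ga^v_T\|$ over real $v$. Therefore
\[
\EE\log|f(-2i)|\le T\sup_{v\in\RR}\la_T(v).
\]
At $v=-2i$, the ratio $w=z_2/z_1$ satisfies
\[
w_t=\int_0^te^{-4(t-s)-2i(B_t-B_s)}(1-w_s^2)\,ds,\qquad\log|f(-2i)|=\int_0^T\operatorname{Re}w_t\,dt .
\]
As long as $|w|\le1$, the first formula gives $|w|\le1/2$. So $w$ is defined for all times and is bounded by $1/2$. For $t\ge1$,
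\[
\EE\operatorname{Re}w_t\ge\int_0^1e^{-4s-2s^{2H}}ds-\frac1{16}\ge\frac{1-e^{-6}}6-\frac1{16}>\frac1{10}.
\]
Letting $T\to\infty$ proves the bound on $\la^*$. The statement about moments follows from Theorem \ref{t.skew}.
\end{proof}

\begin{remark}
Let $H>1/2$ and assume {\bf (H1)}. Theorems \ref{t.lead} and \ref{t.skew} decide moment stability in the following three classes, with the help of Proposition \ref{p.osc} in the last one. In each case $\rho=0$ is necessary.
\begin{enumerate}
\item[(a)] The span of $A_1,\dots,A_m$ is closed under transposition. Then $\rho=0$ forces all symmetric parts to vanish, so {\bf (H2)} holds.
\item[(b)] We have $m=1$ and $A_1$ is diagonalizable over $\mathbb C$. Then $\rho=0$ gives {\bf (H2)} after a change of basis.
\item[(c)] We have $n=2$. If $\rho=0$, each $A(v)$ has zero trace and nonnegative determinant. The determinant has signature $(1,2)$ on traceless matrices, so the $A_j$ are multiples of one matrix. This matrix is similar to a skew-symmetric matrix or to $E_{21}$. In the second case, if $(A_0)_{12}\ne0$, Proposition \ref{p.osc} shows that $L(p,t)$ has order $t^{(2H+2)/3}$. If $(A_0)_{12}=0$, the system is triangular with Gaussian solutions, and $L(p,t)/t\to p\,\mathfrak a(A_0)$.
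\end{enumerate}
\end{remark}

\subsection{Output feedback}
Consider the homogeneous linear version, with constant matrices, of the state and observation equations of \cite{ZH}:
\[
\left\{
\begin{aligned}
dX_t&=(A_0X_t+Gu_t)\,dt+\sum_jA_jX_t\,dB^j_t,\\
d\xi_t&=DX_t\,dt+\sum_jC_j\xi_t\,d\tilde B^j_t .
\end{aligned}
\right.
\]
Here $B$ and $\tilde B$ are independent fBms with the same Hurst parameter. Close the loop with a finite-dimensional controller
\[
d\eta_t=(K_1\xi_t+K_2\eta_t)\,dt,\qquad u_t=K_3\xi_t+K_4\eta_t .
\]
Let $\Ga^K$ be the fundamental matrix of $(X,\xi,\eta)$. Let $\rho_A$ and $\rho_C$ be the values of $\rho$ for the families $(A_j)$ and $(C_j)$.

\begin{corollary}
If $H\in(1/2,1)$ and the gains $K_i(t,\omega)$ are measurable and bounded by a deterministic constant, then for every $p>0$
\[
\lim_{t\to\infty}t^{-2H}\log\EE\|\Ga^K_t\|^p=\tfrac12p^2\max(\rho_A,\rho_C)^2 .
\]
Hence no such controller makes the closed loop moment stable if some $A_j$ or $C_j$, $j\ge1$, has an eigenvalue off the imaginary axis. If $H\in(1/4,1/2)$, constant deterministic gains make the closed loop moment stable exactly when they make its top Lyapunov exponent negative.
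\end{corollary}

\begin{proof}
The noise matrices of the closed loop are $\operatorname{diag}(A_j,0,0)$ and $\operatorname{diag}(0,C_j,0)$, and the gains enter only the drift. Apply Theorems \ref{t.lead} and \ref{t.rough}.
\end{proof}

\section{Appendix}

\emph{Proof of Lemma \ref{l.conn}.}
The law of $B+\bar v$ on $[0,1]$ charges every $q$-variation neighbourhood of a smooth path starting at zero. So the support of $\Ga^v_1$ contains $\Ga_1(x)$ for every smooth $x$. If the lemma fails, there are nonzero vectors $y,w$ with $w^\top\Ga_1(x)y=0$ for all smooth $x$.

Put $A_j(s)=e^{-sA_0}A_je^{sA_0}$. Let $x$ approach a step path whose coordinate $j_i$ jumps by $c_i$ at time $s_i$, where $0<s_1<\dots<s_k<1$. In the limit,
\[
w^\top e^{A_0}e^{c_kA_{j_k}(s_k)}\cdots e^{c_1A_{j_1}(s_1)}y=0 .
\]
Differentiating in each $c_i$ at zero gives $w^\top e^{A_0}A_{j_k}(s_k)\cdots A_{j_1}(s_1)y=0$. By analyticity this holds for all real $s_1,\dots,s_k$. The vectors $A_{j_k}(s_k)\cdots A_{j_1}(s_1)y$, $k\ge0$, therefore span a nonzero proper subspace that is invariant under every $A_j(s)$. This contradicts {\bf (H3)}. \qed

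\medskip
\emph{Proof of Lemma \ref{l.step}.}
Let $g=Ku$ and $f=\dot g$. For $\delta>0$ and $x\in[0,\delta)$, let $f_{\delta,x}$ be equal to $f(x+k\delta)$ on $[x+k\delta,x+(k+1)\delta)$, $k\in\mathbb Z$. For almost every $x$ this function lies in $L^{1/(1-H)}$. Denote the average over $x$ by $\langle\cdot\rangle$. Since $\la\circ f$ is locally integrable, as $\delta\to0$,
\[
\Big\langle\int_0^1\la(f_{\delta,x}(s))ds\Big\rangle=\frac1\delta\int_0^\delta\int_0^1\la(f(s-y))\,ds\,dy\longrightarrow\int_0^1\la(f(s))ds .
\]
Next put $w_j=\int_0^1\int_0^1|j+s-r|^{-2H}ds\,dr$ for $j\ne0$. These numbers are finite, and $w_j\sim|j|^{-2H}$. We have
\[
\big\langle[f_{\delta,x}]^2\big\rangle=\delta^{1-2H}\sum_{j\ne0}w_jD(j\delta),\qquad[f]^2=\int_\RR D(y)|y|^{-2H}dy,
\]
where
\[
D(y)=\|f(\cdot+y)-f\|_2^2=c\int_\RR(1-\cos\xi y)|\xi|^{1-2H}|\hat u(\xi)|^2d\xi .
\]
The Riemann sums $\delta^{1-2H}\sum_{j\ne0}w_j(1-\cos j\delta\xi)$ are bounded by $C|\xi|^{2H-1}$ and converge to $\int(1-\cos\xi y)|y|^{-2H}dy$. By dominated convergence, $\langle[f_{\delta,x}]^2\rangle\to[f]^2$.

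Thus the primitives $g_{\delta,x}$ of $f_{\delta,x}$ lie in $\cH$ for almost every $x$, and $\langle\Psi_\theta(g_{\delta,x})\rangle\to\Psi_\theta(g)$. For each $\delta$, choose $x$ for which $\Psi_\theta(g_{\delta,x})$ is at least its average. \qed

\end{document}
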